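# A Short Compactness Proof for Event-Triggered Polynomial Control of Unicycle Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the main theorem of Harini, Rajan, Amrutur and Tallapragada on event-triggered polynomial control of a unicycle. The theorem says that the inter-event times have a uniform positive lower bound, that after a finite time this bound is independent of the initial error, and that the tracking error is uniformly ultimately bounded. We assume bounded reference inputs with bounded derivatives, a reference speed bounded away from zero, uniform continuity of those derivatives, and a controller gain above an explicit threshold. The last two conditions are absent from the original statement, but they follow from what its proof uses. Two examples show that neither can be dropped.

## I. INTRODUCTION

### A. Motivation

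An event-triggered controller transmits only when a condition on the state is met. Its analysis must therefore show that transmissions cannot come arbitrarily close together. Reference [1] proves this, together with uniform ultimate (UU) boundedness of the tracking error, for event-triggered polynomial control (ETPC) of a unicycle. The proof there solves the optimality conditions for the polynomial, estimates the growth of an actuation error, and imports a lower bound on the Lyapunov decay rate. In this paper, we replace these steps by one observation. Every inter-event interval starts in one compact set and ends in another, and the two sets are disjoint.

### B. Literature Review

The feedback, the Lyapunov function and the identity (7) below are due to Jiang and Nijmeijer [2]. Postoyan et al. [3] implement this feedback with event-triggering and a zero-order hold. Their Lemma 4, as quoted in [1], bounds the decay rate from below outside a sublevel set when the gain is large. Our Lemma 1 is an elementary substitute for it.

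The usual way to bound inter-event times (IETs) is to estimate how fast an error grows from zero to a threshold. Reference [4] does so for stabilization and [5] for tracking. Reference [1] and its counterpart [6] for time-invariant nonlinear systems take the same route, and they are the closest earlier works. From them we take the observation that the predicted state stays in a sublevel set. Reference [6] also notes that the constant input is feasible for the fitting problem. Reference [7] estimates dwell times for rules based on the Lyapunov derivative, with a zero-order hold.

The separation idea comes from hybrid systems theory. Sanfelice, Goebel and Teel [8] show that precompact solutions of a well-posed hybrid system have a positive time between jumps if the jump set is disjoint from its image under the jump map. Reference [9] uses uniform continuity to exclude Zeno behavior for a wave equation. Our proofs do not invoke any of these results.

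### C. Contributions

- We prove all three claims of [1, Theorem 6] under Assumptions (A1)–(A3) below. These are the boundedness assumption of [1], uniform continuity of the derivatives of the reference inputs, and an explicit gain condition. The proof needs no Hessian, no formula for the coefficients, no error dynamics and no derivative of the feedback $\hat u$.
- The statement in [1] lists only (A1). We show that its proof uses properties that imply (A2) and (A3), and that the statement fails if either is omitted. The examples showing this are not needed for the main proof.

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2[0,T]$. The set $\mathbb N_0$ is $\{0,1,2,\dots\}$, and $\operatorname{sinc}\theta:=\sin\theta/\theta$, with $\operatorname{sinc}0:=1$.

## II. PROBLEM SETUP

This section recalls the model of [1] and states what is to be proved.

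### A. System Dynamics

A unicycle with input $u=(v,\omega)$ tracks a reference unicycle with continuously differentiable inputs $v_r,\omega_r$. In the robot frame, the tracking error $X=(x_e,y_e,\theta_e)$ obeys

$$
\dot x_e=v_r\cos\theta_e-v+\omega y_e,\qquad
\dot y_e=v_r\sin\theta_e-\omega x_e,\qquad
\dot\theta_e=\omega_r-\omega. \tag{1}
$$

For a continuous input, solutions exist for all time, since the first two equations are linear once $\theta_e$ is known. We collect the reference data in $r:=(v_r,\omega_r,\dot v_r,\dot\omega_r)$ and make two assumptions.

**(A1)** There are $M,c>0$ such that, for all $t\ge0$, each component of $r(t)$ has absolute value at most $M$, and $|v_r(t)|\ge c$.

**(A2)** The functions $\dot v_r$ and $\dot\omega_r$ are uniformly continuous on $[0,\infty)$.

Under (A1), the closure $\Omega$ of $\{r(t):t\ge0\}$ is compact, and $\rho:=\sup_t|\omega_r(t)/v_r(t)|\le M/c$. Under (A1) and (A2), $r$ is uniformly continuous.

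### B. Objective

The input is updated at event times $0=t_0<t_1<\cdots$ and is a polynomial between them. Our objective is to bound the IETs $t_{k+1}-t_k$ from below and to show that $X$ is UU bounded.

## III. DESIGN OF THE ETPC SYSTEM

In this section, we describe the controller of [1], without any change. Its parameters are $c_1,c_2,c_3,\gamma,\epsilon,T>0$, $\delta_1,\delta_2\ge0$, $\sigma\in(0,1)$ and a degree $p\in\mathbb N_0$.

### A. Control Law

The feedback $\hat u(X,r)=(\hat v,\hat\omega)$ of [2] is the smooth function given by

$$
\begin{aligned}
\hat\omega&:=\omega_r+\gamma y_ev_r\operatorname{sinc}\theta_e+c_2\gamma\theta_e,
\qquad x_1:=x_e-c_3\hat\omega y_e,\\
\hat v&:=v_r\cos\theta_e+c_3\hat\omega(\hat\omega x_e-v_r\sin\theta_e)-c_3v_2y_e+c_1x_1,\\
v_2&:=\dot\omega_r+\gamma v_r\operatorname{sinc}\theta_e\,(v_r\sin\theta_e-\hat\omega x_e)+\gamma y_e\dot v_r\operatorname{sinc}\theta_e\\
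&\qquad+(\gamma y_ev_r\operatorname{sinc}'\theta_e+c_2\gamma)(\omega_r-\hat\omega).
\end{aligned} \tag{2}
$$

At time $t_k$, the controller computes a prediction $\hat X$ on $[t_k,t_k+T]$. This is the solution of (1) under the feedback $\hat u$, started from $X(t_k)$. Let $\bar u(\tau):=\hat u(\hat X(t_k+\tau),r(t_k+\tau))$. Until the next event, the input is $u_i(t_k+\tau)=f_i(\tau)$ for $i=1,2$, where $f_i$ solves

$$
\min_{\deg f\le p}\ \|f-\bar u_i\|_2^2+\delta_i\|f\|_2^2
\quad\text{subject to}\quad f(0)=\bar u_i(0). \tag{3}
$$

Completing the square shows that $f_i$ is the orthogonal projection of $\bar u_i/(1+\delta_i)$ onto the feasible affine space. So it exists and is unique.

### B. Event-Triggering Rule

Define

$$
V(X,r):=\frac{x_1^2}{2}+\frac{y_e^2}{2}+\frac{\theta_e^2}{2\gamma},\qquad
\Sigma(X,r):=c_1x_1^2+c_2\theta_e^2+c_3\hat\omega^2y_e^2 .
$$

We write $V(t)$ for $V(X(t),r(t))$. The next event occurs at

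$$
t_{k+1}:=\min\{t>t_k:\ \dot V\ge-\sigma\Sigma\ \text{ and }\ V\ge\epsilon^2\}, \tag{4}
$$

where $\dot V$ is computed with the polynomial chosen at $t_k$. If the set is empty, then $t_{k+1}:=\infty$. The ETPC system consists of (1)–(4). Our condition on the gain is the following.

**(A3)** $\rho<\sqrt2\,\gamma\epsilon$. This holds, in particular, if $\gamma>M/(\sqrt2\,c\,\epsilon)$.

We record two facts about $V$. First, by (4), at every time strictly between two events,

$$
V\ge\epsilon^2\ \Longrightarrow\ \dot V<-\sigma\Sigma\le0.
\quad\text{Hence }\max\{V,\epsilon^2\}\text{ is non-increasing.} \tag{5}
$$

Second, $V$ depends on $r$ only through $v_r$ and $\omega_r$. So the chain rule gives $\dot V=W(X,r,u)$ for a continuous function $W$. When $u=\hat u$, the derivative of $\hat\omega$ is $v_2$, and (1) becomes

$$
\dot x_1=-c_1x_1+\hat\omega y_e,\quad
\dot y_e=v_r\sin\theta_e-\hat\omega x_1-c_3\hat\omega^2y_e,\quad
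\dot\theta_e=-\gamma y_ev_r\operatorname{sinc}\theta_e-c_2\gamma\theta_e. \tag{6}
$$

Multiplying these equations by $x_1$, $y_e$ and $\theta_e/\gamma$ and adding gives

$$
W(X,r,\hat u(X,r))=-\Sigma(X,r). \tag{7}
$$

## IV. ANALYSIS OF THE ETPC SYSTEM

In this section, we prove two short lemmas and then the main theorem. For $R>0$, let

$$
K_R:=\{(X,r)\in\mathbb R^3\times\Omega:\ V(X,r)\le R\}.
$$

Under (A1), this set is compact. Indeed, it is closed, and $V\le R$ bounds $x_1,y_e,\theta_e$, hence $\hat\omega$, hence $x_e$.

**Lemma 1.** *Let (A1) and (A3) hold. If $r\in\Omega$ and $V(X,r)\ge\epsilon^2$, then $\Sigma(X,r)>0$.*

*Proof.* If $\Sigma=0$, then $x_1=\theta_e=0$ and $y_e(\omega_r+\gamma v_ry_e)=0$. On $\Omega$, we have $v_r\neq0$ and $|\omega_r|\le\rho|v_r|$. Thus $|y_e|\le\rho/\gamma$, and $V\le\rho^2/(2\gamma^2)<\epsilon^2$. ∎

Next, we bound the polynomial by comparing it with a constant.

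**Lemma 2.** *Let (A1) hold and let $R>0$. There is a constant $C$ such that, whenever $V(t_k)\le R$, the polynomial input chosen at $t_k$ satisfies $\|u\|\le C$ and $\|\dot u\|\le C$ on $[t_k,t_k+T]$.*

*Proof.* By (7), $(\hat X,r)$ stays in $K_R$. So the prediction exists on the whole horizon, and $|\bar u_i|\le U:=\max_{K_R}\|\hat u\|$. The constant $\bar u_i(0)$ is feasible in (3) and costs at most $(4+\delta_i)TU^2$. Hence $\|f_i-\bar u_i\|_2$, and therefore $\|f_i\|_2$, is bounded in terms of $R$. The claim follows because all norms on polynomials of degree at most $p$ are equivalent. ∎

We now come to the main result. Note that a bound on $\|X(0)\|$ gives a bound $R$ on $V(0)$, by continuity.

**Theorem 3** *(Absence of Zeno behavior and UU boundedness).* *Let (A1)–(A3) hold. For each $R\ge\epsilon^2$, there are numbers $\Delta(R)>0$ and $t^*(R)<\infty$ with the following property. If $V(0)\le R$, then the solution of (1)–(4) is defined on $[0,\infty)$, and*

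- *$t_{k+1}-t_k\ge\Delta(R)$ for every $k\in\mathbb N_0$ with $t_k<\infty$;*
- *$t_{k+1}-t_k\ge\Delta(\epsilon^2)$ whenever $t^*(R)\le t_k<\infty$, and this bound does not depend on the initial error;*
- *$V(t)\le R$ for all $t\ge0$, and $V(t)\le\epsilon^2$ for all $t\ge t^*(R)$. In particular, $X$ is UU bounded, with ultimate bound $\max_{K_{\epsilon^2}}\|X\|$.*

*Proof.* Let $z:=(X,r,u)\in\mathbb R^3\times\Omega\times\mathbb R^2$, and consider the closed sets

$$
\mathcal A:=\{z:\ u=\hat u(X,r)\},\qquad
\mathcal B:=\{z:\ W\ge-\sigma\Sigma\ \text{ and }\ V\ge\epsilon^2\}.
$$

They are disjoint. At a common point, (7) would give $-\Sigma\ge-\sigma\Sigma$, so $\Sigma=0$, contrary to Lemma 1.

Fix $R\ge\epsilon^2$, take $C$ from Lemma 2, and let $Z:=K_R\times\{\|u\|\le C\}$. Since $Z$ is compact, there is $d>0$ such that each point of $\mathcal A\cap Z$ is at distance at least $d$ from each point of $\mathcal B\cap Z$. Let $L$ bound the norm of the right-hand side of (1) on $Z$. As $r$ is uniformly continuous, we can choose $\Delta(R)\in(0,T]$ so that

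$$
(L+C)|t-s|+\|r(t)-r(s)\|<d\quad\text{whenever }|t-s|\le\Delta(R). \tag{8}
$$

Suppose that $V(t_k)\le R$, and follow $z(t)$ under the polynomial chosen at $t_k$. By the constraint in (3), this path starts in $\mathcal A$, and so outside the closed set $\mathcal B$. Its first hitting time of $\mathcal B$ is $t_{k+1}$, which is therefore well defined. By (5) and Lemma 2, the path stays in $Z$ up to time $\min\{t_{k+1},t_k+T\}$. By (8), it cannot cover the distance $d$ within time $\Delta(R)$. Thus

$$
V(t_k)\le R\ \Longrightarrow\ t_{k+1}-t_k\ge\Delta(R). \tag{9}
$$

By (5), the bound $V\le R$ persists up to the next event. Induction on $k$ now proves the first statement, and shows that the solution exists and satisfies $V\le R$ for all $t\ge0$.

By Lemma 1, $\Sigma$ has a minimum $m>0$ on the compact set $K_R\cap\{V\ge\epsilon^2\}$. By (5), $V$ decreases at rate at least $\sigma m$ while it exceeds $\epsilon^2$, and it never rises above $\epsilon^2$ afterwards. This proves the third statement with $t^*(R):=(R-\epsilon^2)/(\sigma m)$. The second statement is (9) with $\epsilon^2$ in place of $R$. ∎

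**Remark 4** *(Comparison with the hypotheses in [1]).* Assumptions (A2) and (A3) exclude no case covered by the proof in [1].

That proof bounds the time derivative of $\hat u$ on sublevel sets of $V$. Since $\hat v$ contains the term $-c_3y_e(\dot\omega_r+\gamma y_e\dot v_r\operatorname{sinc}\theta_e)$, such a bound amounts to boundedness of $\ddot v_r$ and $\ddot\omega_r$. This implies (A2).

Through its Lemma 3, that proof also takes $\gamma$ so large that $\Sigma$ has a positive lower bound on $\{V\ge\epsilon^2\}$. This implies (A3). To see why, take times along which $\omega_r/v_r\to\pm\rho$, and let $x_1=\theta_e=0$ and $y_e=\mp\rho/\gamma$. Then $\Sigma\to0$ while $V=\rho^2/(2\gamma^2)$, so this value must be less than $\epsilon^2$. •

**Remark 5** *(What survives without (A2)).* Under (A1) and (A3) alone, the continuous function $r$ is still uniformly continuous on bounded intervals. The same proof then bounds the IETs from below on each bounded time interval. So Zeno behavior is still excluded, and the third statement of Theorem 3 still holds. •

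## V. EXAMPLES

In this section, we show that neither (A3) nor (A2) can be removed from Theorem 3.

### A. A Gain Below the Threshold

Let $v_r$ and $\omega_r$ be constant, with $|\omega_r/v_r|>\sqrt2\,\gamma\epsilon$. Then (A1) and (A2) hold. Start from $X(0)=(0,\eta,0)$, where $\eta:=-\omega_r/(\gamma v_r)$. At this point, $\hat\omega=x_1=0$ and $V>\epsilon^2$.

Since $\bar u_2(0)=0$, the polynomial $f_2$ equals $1/(1+\delta_2)$ times the one obtained for $\delta_2=0$. So $\omega(t)=\beta t+O(t^2)$, where $\beta\to0$ as $\delta_2\to\infty$. The equations (6) hold at $t=0$, and they give

$$
x_1=O(t^2),\qquad \dot x_1=O(t),\qquad y_e=\eta+O(t^2),\qquad \theta_e=\omega_rt+O(t^2).
$$

Therefore, by (1),

$$
\dot V=x_1\dot x_1+\theta_e\Big(y_ev_r\operatorname{sinc}\theta_e+\frac{\omega_r}{\gamma}\Big)-\omega\Big(x_ey_e+\frac{\theta_e}{\gamma}\Big)
=-\kappa\beta t^2+O(t^3),
$$

where $\kappa:=\eta\dot x_e(0)+\omega_r/\gamma$ does not depend on $\delta_2$. On the other hand, $\Sigma\ge c_2\omega_r^2t^2+O(t^3)$.

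Choose $\delta_2$ so large that $|\kappa\beta|<\sigma c_2\omega_r^2$. Then both conditions in (4) hold for all small $t>0$, so the minimum defining $t_1$ does not exist. If it is read as an infimum, then $t_k=0$ for all $k$.

### B. A Smooth Reference Without Uniform Continuity

Let $c_1=c_2=c_3=T=1$, $\delta_1=0$ and $\gamma\ge1$. We construct a $C^\infty$ reference satisfying (A1), with $M$, $c$ and $\epsilon$ independent of $\gamma$. For every $\gamma$ large enough for (A3), we then find initial errors tending to zero along which $t_2-t_1\to0$.

*The reference.* Fix a smooth non-increasing function $\psi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For a constant $\lambda\ge1$, chosen below, let $b_n:=2^{-n}/\lambda$ and

$$
h(t):=1-\psi(t-1),\qquad
g(t):=\int_0^t h(s)\sum_{n\ge3}2^{-n}\psi\Big(\frac{s-n}{b_n}\Big)\,ds .
$$

Then $0\le g\le1$ and $0\le\dot g\le1/4$. Let the reference position be $(t+g(t),\,h(t)/\sqrt\gamma)$, and let $\theta_r$ be its heading. The reference moves straight at unit speed on $[0,1]$ and changes lane on $[1,2]$. After that, $\theta_r=0$ and $v_r=1+\dot g$ is non-increasing, with a drop of $\lambda b_n$ on each interval $[n,n+b_n]$, $n\ge3$. Assumption (A1) holds with $c=1$ and with $M$ depending only on $\psi$ and $\lambda$.

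*The first event.* Let $X(0)=(a,0,0)$. The prediction gives $\bar u(\tau)=(1+ae^{-\tau},0)$. So the first input is $v=1+aq(t)$, $\omega=0$, where the polynomial $q$ is independent of $a$ and $q(0)=1$. Under this input,

$$
X(t)=\big(aQ(t)+g(t),\ h(t)/\sqrt\gamma,\ \theta_r(t)\big),\qquad Q(t):=1-\int_0^tq(s)\,ds .
$$

Both $y_e$ and $\theta_e$ are $O(\gamma^{-1/2})$, so $\hat\omega y_e$ is bounded independently of $\gamma$ and $\lambda$. Hence, for $a=0$, we have $V\le V_0$ at all times, with $V_0$ independent of $\gamma$ and $\lambda$. Fix $\epsilon\ge1$ with $\epsilon^2>V_0$, and set $\lambda:=2\epsilon+2$. Now fix any $\gamma\ge1$ satisfying (A3), and let $\xi:=\sqrt{2\epsilon^2-1/\gamma}\in[1,2\epsilon]$.

For $t\ge2$, we have $x_1=aQ+g-v_r$, and $V<\epsilon^2$ is equivalent to $|x_1|<\xi$. There, $g-v_r$ is non-decreasing and lies in $(-\xi,\xi)$. As $Q$ is a non-constant polynomial, there is $\bar t\ge2$ beyond which $Q$ has a fixed sign and $|Q|$ increases strictly to infinity.

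For each integer $n>\bar t$, choose $a=a_n$ so that $x_1(n)=\xi$. Then $a_nQ(n)>0$ and $a_n\to0$. For large $n$, it follows that $V<\epsilon^2$ on $[0,\bar t]$, and that $x_1$ increases strictly to $\xi$ on $[\bar t,n]$. Thus $t_1=n$.

*The second event.* Suppose that $t_2>n+b_n$. By (5) and Lemma 2, neither of which uses (A2), $V\le\epsilon^2$ on $[n,n+b_n]$, and $\dot X$ is bounded and Lipschitz there, uniformly in $n$. Just after the update at $t=n$, we have $\dot v_r=0$, and so

$$
\frac{\partial V}{\partial X}\dot X=-\Sigma=-\xi^2-v_r(n)^2,\qquad \frac{\partial V}{\partial v_r}=-\xi .
$$

Since $v_r$ drops by $\lambda b_n$, Taylor's formula in $(X,v_r)$ gives

$$
V(n+b_n)-\epsilon^2=\big(\lambda\xi-\xi^2-v_r(n)^2\big)\,b_n+O(b_n^2).
$$

Here $\lambda\xi-\xi^2\ge2$ and $v_r(n)^2\le25/16$. So $V(n+b_n)>\epsilon^2$ for large $n$, which is a contradiction. Hence $t_2-t_1\le b_n\to0$, and the first statement of Theorem 3 fails.

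## VI. CONCLUSION

In this paper, we reproved the IET and UU boundedness theorem of [1] by separating the states at which an inter-event interval can start from those at which it can end. Besides the boundedness assumption (A1), the proof needs uniform continuity of $\dot v_r,\dot\omega_r$ and the gain condition $\rho<\sqrt2\,\gamma\epsilon$. Both are implicit in [1], and neither can be omitted. As in [1], the lower bound on the IETs is not given in closed form. Future work could seek numerical estimates of it.

## REFERENCES

[1] Harini V, A. Rajan, B. Amrutur and P. Tallapragada, "Event-triggered polynomial control for trajectory tracking by unicycle robots," arXiv:2308.15834.

[2] Z.-P. Jiang and H. Nijmeijer, "Tracking control of mobile robots: A case study in backstepping," *Automatica*, vol. 33, no. 7, 1997.

[3] R. Postoyan, M. C. Bragagnolo, E. Galbrun, J. Daafouz, D. Nešić and E. B. Castelan, "Event-triggered tracking control of unicycle mobile robots," *Automatica*, vol. 52, 2015.

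[4] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Transactions on Automatic Control*, vol. 52, no. 9, pp. 1680–1685, 2007.

[5] P. Tallapragada and N. Chopra, "On event triggered tracking for nonlinear systems," *IEEE Transactions on Automatic Control*, vol. 58, pp. 2343–2348, 2013.

[6] A. Rajan and P. Tallapragada, "Event-triggered parameterized control of nonlinear systems," arXiv:2402.16337, 2024.

[7] A. V. Proskurnikov and M. Mazo Jr., "Lyapunov event-triggered stabilization with a known convergence rate," arXiv:1803.08980, 2018.

[8] R. G. Sanfelice, R. Goebel and A. R. Teel, "Invariance principles for hybrid systems with connections to detectability and asymptotic stability," *IEEE Transactions on Automatic Control*, vol. 52, no. 12, pp. 2282–2297, 2007.

[9] L. Baudouin, S. Marx, S. Tarbouriech and J. Valein, "Event-triggered boundary damping of a linear wave equation," arXiv:2303.00381, 2023.
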